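# Averaging Instead of Conditioning: A Short Proof of the Gradient Compressed Sensing Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit nonconvex zeroth-order optimization (ZOO) in $\mathbb R^d$ when gradients are approximately $s$-sparse. Qiu & Tong (2024) proved that their estimator GraCe aligns with the true gradient after $O(s\log\log\frac ds)$ queries, and deduced an $O(\frac1T)$ convergence rate. Their proof, like the related proofs in adaptive compressed sensing, conditions on a signal-to-noise ratio that must grow in every round. We give a short, self-contained proof of the same theorem, for the same algorithm, that never tracks this ratio. A coordinate can be discarded only if the noise in some round is comparable to it, and the second moments of the noise form a convergent series. These two facts bound the expected lost gradient energy directly, with no tail inequality, isolation event, heaviness threshold or repetition. We also recover both convergence theorems with their stated constants, without assuming that the objective is Lipschitz continuous.

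**Table 1.** Ingredients used to show that large coordinates are found. The first and third analyses treat linear measurements. (SNR: signal-to-noise ratio.)

| Ingredient | Indyk et al. (2011) | Qiu & Tong (2024) | Kunsch & Wnuk (2024a;b) | This paper |
|---|---|---|---|---|
| Tail inequalities in each round | Markov, Chebyshev | Markov, Hoeffding, Azuma | Markov, Chebyshev | none |
| SNR invariant with a failure budget per round | yes | yes | yes | no |
| Event that the initial group is good | yes | yes | yes | no |
| Threshold for heavy coordinates | yes | yes | yes | no |
| Independent repetitions | yes | yes | yes | no |

## 1 Introduction

This paper concerns the problem
$$\min_{\boldsymbol x\in\mathbb R^d}f(\boldsymbol x),$$
in which $f$ is smooth, need not be convex, and is accessible only through exact evaluations, called *queries*.

Coordinatewise finite differences cost $d+1$ queries per gradient. Far fewer are needed when $s$ coordinates carry a fixed share of the gradient's energy, that is, of its squared norm. ZORO (Cai et al., 2022) spends $O(s\log\frac ds)$ queries on a compressible gradient. Qiu & Tong (2024) reached $O(s\log\log\frac ds)$ with *Gradient Compressed Sensing* (GraCe), which builds on the adaptive algorithm of Indyk, Price & Woodruff (2011). Their main result, Theorem 3.4, is the guarantee for this estimator. Their Theorems 4.1 and 4.2 apply it to gradient descent.

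GraCe divides the coordinates into random groups and shrinks each group repeatedly. The earlier analyses known to us share one plan. They first show that a heavy coordinate is likely to dominate its group. They then show, round by round, that its dominance is likely to grow enough to support the next round. Finally, they amplify the success probability and account separately for the light coordinates. Most of the work lies in making the thresholds and failure probabilities of these stages fit together.

We replace this plan with one inequality. If GraCe uses at most $K$ groups and retains the set $J$, then for **every** coordinate $j$,
$$(\nabla_jf(\boldsymbol x))^2\,\mathbb P[j\notin J]\le\frac{84}{K}\|\nabla f(\boldsymbol x)\|^2+\text{finite-difference error}.$$
Summing over the $s$ largest coordinates yields the theorem. Our contributions are the following.

- **A proof from second moments alone.** The inequality comes from a single lemma with no hypothesis on the gradient. Table 1 lists the steps that disappear.
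- **The full theorem.** We keep the algorithm, the range of parameters, the worst-case query bound and the probability-one norm bound. Our error terms lie within the original ones.
- **Convergence under fewer assumptions.** Both convergence theorems follow from one descent inequality, without Lipschitz continuity of $f$.

## 2 Preliminaries

### 2.1 Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\boldsymbol e_i$ is the $i$-th unit vector. Once $\boldsymbol x$ is fixed, we write $\boldsymbol a:=\nabla f(\boldsymbol x)$. For $S\subseteq[d]$, the vector $\boldsymbol a_S$ agrees with $\boldsymbol a$ on $S$ and is zero elsewhere. To cover $s$ close to $d$, we read $\log\log\frac ds$ as
$$\ell:=\lceil\log_2\log_2(4d/s)\rceil\ge1.$$

For a positive integer $D$, a *$D$-split* of a nonempty set $S$ shuffles $S$ uniformly and cuts it into consecutive blocks of size $\lceil|S|/D\rceil$. The last block may be shorter. The *label* $h_i\in\{1,2,\dots\}$ is the index of the block containing $i$. This is the dependent random partition of Qiu & Tong.

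### 2.2 Assumptions

The assumptions are those of Qiu & Tong (2024). Fix $0<\rho\le1$ and an integer $1\le s\le d$.

**Assumption 1** (Approximate gradient sparsity). For each $\boldsymbol x$, some $I\subseteq[d]$ with $|I|=s$ satisfies $\|\boldsymbol a_I\|^2\ge\rho\|\boldsymbol a\|^2$.

**Assumption 2** (Lower boundedness). $f_*:=\inf f>-\infty$.

**Assumption 3** (Lipschitz continuity). $f$ is $L_0$-Lipschitz.

**Assumption 4** (Lipschitz smoothness). $f$ is differentiable and $\nabla f$ is $L_1$-Lipschitz, with $L_1>0$.

Finite-difference errors will be measured by
$$\lambda_n:=L_1n\big(n^2+n+\tfrac12\big).$$

## 3 GraCe: A Second-Moment Analysis

Algorithm 1 restates GraCe with its number of repeats set to $m=1$ and its group size set to $n=\lceil d/K\rceil$. All splits and signs use fresh randomness.

> **Algorithm 1** GraCe (Qiu & Tong, 2024), with one repeat
>
> **Input:** point $\boldsymbol x$; finite difference $\epsilon>0$; integer $K$; schedule $\{D_r\}_{r\ge1}$.
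>
> 1. Set $J\gets\varnothing$. Draw a $K$-split of $[d]$, and call its blocks *groups*.
> 2. For each group $S$, run rounds $r=1,2,\dots$ as follows.
>    - Draw a $D_r$-split of $S$, with labels $h_i$, and independent uniform signs $\sigma_i\in\{\pm1\}$.
>    - Put $\boldsymbol u=\sum_{i\in S}\sigma_i\boldsymbol e_i$ and $\boldsymbol v=\sum_{i\in S}\sigma_ih_i\boldsymbol e_i$.
>    - Compute $U=\frac{f(\boldsymbol x+\epsilon\boldsymbol u)-f(\boldsymbol x)}\epsilon$ and $V=\frac{f(\boldsymbol x+\epsilon\boldsymbol v)-f(\boldsymbol x)}\epsilon$.
>    - Set $S\gets\{i\in S:h_i=\operatorname{round}(V/U)\}$.
>    - If $|S|\le2$, add the elements of $S$ to $J$ and move to the next group.
> 3. **Return** $\boldsymbol g=\sum_{j\in J}\frac{f(\boldsymbol x+\epsilon\boldsymbol e_j)-f(\boldsymbol x)}\epsilon\,\boldsymbol e_j$.

Ties in rounding may be broken arbitrarily. When $U=0$, any integer may serve as $\operatorname{round}(V/U)$.

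Section 3.1 bounds the loss within one group, and Section 3.2 averages over the groups. Complete proofs are in Appendix A.

### 3.1 Base case: A single group

Fix a coordinate $j$. Another coordinate can disturb $j$ in round $r$ only if the two received equal labels in all earlier rounds. This has probability at most $1/P_r$, where
$$P_r:=D_1\cdots D_{r-1},\qquad P_1:=1.$$
The labels in round $r$ magnify the squared disturbance by at most $D_r^2$. We therefore want a rapidly growing schedule for which $\sum_rD_r^2/P_r$ converges. It suffices to square the parameter after every third round:
$$(D_r)_{r\ge1}:=(2,2,2,\ 4,4,4,\ 16,16,16,\ 256,256,256,\ \dots).\tag{1}$$
This schedule is used from now on.

**Lemma 3.1.** *Under Assumption 4, run the rounds of Algorithm 1 on a fixed set $S$ with $|S|\le n$. Then every $j\in S$ satisfies*
$$a_j^2\,\mathbb P[j\text{ is discarded}]\le84\,\|\boldsymbol a_{S\setminus\{j\}}\|^2+6\lambda_n^2\epsilon^2.$$

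The lemma does not ask $j$ to dominate $S$, and its right-hand side is linear in the energy of the other coordinates. We can therefore average it over a random $S$ without deciding which groups are good.

### 3.2 General case: Approximately $s$-sparse gradient

In expectation, the other members of the group of $j$ carry at most a $1/K$ share of the total energy. Applying this to the $s$ coordinates in Assumption 1 gives the next lemma.

**Lemma 3.2.** *Under Assumptions 1 and 4, let $0<\alpha<\rho$ and*
$$K:=\Big\lceil\frac{84s}{\rho-\alpha}\Big\rceil,\qquad n:=\Big\lceil\frac dK\Big\rceil.\tag{2}$$
*Then $\mathbb E\|\boldsymbol a_J\|^2\ge\alpha\|\boldsymbol a\|^2-6s\lambda_n^2\epsilon^2$.*

Since $\boldsymbol g$ is a finite-difference approximation of $\boldsymbol a_J$, the main theorem follows.

**Theorem 3.3.** *Under Assumptions 1, 3 and 4, let $\boldsymbol x\in\mathbb R^d$, $\epsilon>0$ and $0<\alpha<\rho$. With the parameters (1) and (2), every run of Algorithm 1 makes at most $1+K(6\ell+2)$ queries and satisfies*
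$$\|\boldsymbol g\|\le\|\nabla f(\boldsymbol x)\|+L_1\sqrt{K/2}\,\epsilon.$$
*Moreover,*
$$\mathbb E\langle\nabla f(\boldsymbol x),\boldsymbol g\rangle\ge\alpha\|\nabla f(\boldsymbol x)\|^2-L_0L_1\sqrt{K/2}\,\epsilon-6\lambda_d^2\epsilon^2.$$

Theorem 3.4 of Qiu & Tong asserts that some hyperparameters achieve $O(s\log\log\frac ds)$ queries, norm error $O(L_1\sqrt s\,\epsilon)$, and inner-product error
$$O(L_0\lambda_d+L_0L_1\sqrt s)\,\epsilon+O(\lambda_d^2)\,\epsilon^2.$$
Their $\lambda_{1,d}$ is our $\lambda_d$, and their hidden constants depend only on $\rho$ and $\alpha$. Since $K\le85s/(\rho-\alpha)$, Theorem 3.3 implies each of these assertions. The term $L_0\lambda_d\epsilon$ turns out to be unnecessary.

## 4 Zeroth-Order Optimization with GraCe

Consider the iteration
$$\boldsymbol x_{t+1}=\boldsymbol x_t-\eta\boldsymbol g_t,$$
where $\boldsymbol g_t$ is the output of Algorithm 1 at $(\boldsymbol x_t,\epsilon_t)$ with the parameters (1) and (2). Put $F:=f(\boldsymbol x_1)-f_*$. This section uses only Assumptions 1, 2 and 4.

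**Theorem 4.1.** *Let $0<\alpha<\rho$ and $0<\eta\le1/L_1$, and suppose that*
$$\mathcal E:=\big(\tfrac12KL_1^2+6s\lambda_n^2\big)\sum_{t\ge1}\epsilon_t^2<\infty.$$
*Then*
$$\mathbb E\sum_{t\ge1}\|\nabla f(\boldsymbol x_t)\|^2\le\frac{2F}{\alpha\eta}+\frac{\mathcal E}\alpha.$$
*For each $0<\beta<1$, with probability at least $1-\beta$,*
$$\sum_{t\ge1}\|\nabla f(\boldsymbol x_t)\|^2\le\frac{2F}\eta\Big(1+\frac{1-\alpha}{\alpha\beta}\Big)+\frac{2\mathcal E}{\alpha\beta}.$$

Taking $\alpha=\rho/2$ gives the $O(\frac1T)$ rate with $O(\frac s\rho\log\log\frac ds)$ queries per step. Other choices of $\alpha$ give the exact statements of Theorems 4.1 and 4.2 of Qiu & Tong.

**Corollary 4.2.** *Fix $\boldsymbol x_1$ and $\Delta>0$.*

*(i) For suitable $\eta$, $\alpha$ and $\{\epsilon_t\}$, every $T\ge1$ satisfies*
$$\mathbb E\min_{t\le T}\|\nabla f(\boldsymbol x_t)\|^2\le\frac1T\Big(\frac{2L_1}{\rho^2}F+\Delta\Big).$$

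*(ii) Let $0<\eta<\rho/L_1$ and $0<\beta<1$. For suitable $\alpha$ and $\{\epsilon_t\}$, with probability at least $1-\beta$, all $T\ge1$ satisfy*
$$\min_{t\le T}\|\nabla f(\boldsymbol x_t)\|^2\le\frac1T\left(\frac{1+\frac{2(1-L_1\eta)}{L_1\eta\beta}}{\eta-\frac{L_1\eta^2}2}\,F+\Delta\right).$$

In (i), our $\alpha$ depends only on $\rho$ when $\rho<1$. When $\rho=1$, it depends on $L_1F/\Delta$, and so does the constant in the query bound. The original proof ends with $2L_1/\alpha^2$ for some $\alpha<\rho$, so it needs such a choice for every $\rho$.

## 5 Related Work

### 5.1 High-dimensional zeroth-order optimization

Sparse gradients have been estimated by LASSO (Wang et al., 2018) and by CoSaMP (Cai et al., 2022). Algorithm 1, Assumption 1 and the theorems reproved here are due to Qiu & Tong (2024). So is the idea of obtaining a high-probability rate by applying Markov's inequality to the accumulated shortfall of the estimator. Our descent inequality is the usual one for biased gradients; see, for example, Ajalloeian & Stich (2020).

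### 5.2 Adaptive compressed sensing

Indyk et al. (2011) introduced accelerated shrinking. Each round reads a label from the ratio of two measurements, an idea that Qiu & Tong trace to Do Ba et al. (2010). Nakos et al. (2018) improved the measurement and round complexities of adaptive sparse recovery. Computing variances from random signs and hash collisions is standard in sketching (Alon et al., 1999; Charikar et al., 2002).

### 5.3 Randomized approximation of vectors

The simplest earlier treatment that we know, and the closest to ours, is that of Kunsch & Wnuk (2024a;b) for linear measurements. It contains three of our ingredients:

- a second-moment bound for one round (2024a, proof of Lemma 2.8, following Indyk et al.);
- the nested sets that follow a fixed coordinate (2024a, proof of Lemma 2.9);
- balanced groups whose noise is compared with the whole norm (2024b, Section 2.1).

They apply Markov's inequality at every level, condition on all the resulting events, and verify a heavy-hitter condition for each round. Each coordinate above a threshold is then found with probability at least $1/2$ (2024b, Lemma 2.6), and the procedure is repeated. Our new step is to carry the second moment itself through all rounds and through the initial grouping. The only requirement on the schedule, apart from rapid growth, is then that one series converges.

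## 6 Concluding Remarks

We have derived the guarantee of GraCe from a deterministic rounding inequality, a collision probability and a convergent series. The argument has the following limitations, none of which affects the theorems reproved here.

- **Accuracy dependence.** Our query bound is linear in $1/(\rho-\alpha)$. When $\rho=1$, the repetitions in the original proof make this dependence logarithmic.
- **Faster schedules.** The schedule (1) needs asymptotically more rounds than the original one, by a constant factor. For $D_{r+1}=D_r^{3/2}$, every term of our series equals $D_1^2$, so the argument would lose a factor equal to the number of rounds.
- **Tail guarantees.** We compare the lost energy with $\|\boldsymbol a\|^2$, which is what optimization requires. We do not reprove the $\ell_2/\ell_2$ recovery theorem of Indyk et al., which compares it with the energy outside the largest $s$ coordinates.

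## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

Cai, H., McKenzie, D., Yin, W., and Zhang, Z. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM Journal on Optimization*, 32(2):687–714, 2022.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. In *ICALP*, 2002.

Do Ba, K., Indyk, P., Price, E., and Woodruff, D. P. Lower bounds for sparse recovery. In *SODA*, pp. 1190–1197, 2010.

Indyk, P., Price, E., and Woodruff, D. P. On the power of adaptivity in sparse recovery. In *FOCS*, pp. 285–294, 2011.

Kunsch, R. J. and Wnuk, M. Uniform approximation of vectors using adaptive randomized information. arXiv:2408.01098, 2024a.

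Kunsch, R. J. and Wnuk, M. Adaptive and non-adaptive randomized approximation of high-dimensional vectors. arXiv:2410.23067, 2024b.

Nakos, V., Shi, X., Woodruff, D. P., and Zhang, H. Improved algorithms for adaptive compressed sensing. In *ICALP*, 2018. arXiv:1804.09673.

Qiu, R. and Tong, H. Gradient compressed sensing: A query-efficient gradient estimator for high-dimensional zeroth-order optimization. In *ICML*, 2024. arXiv:2405.16805.

Wang, Y., Du, S. S., Balakrishnan, S., and Singh, A. Stochastic zeroth-order optimization in high dimensions. In *AISTATS*, pp. 1356–1365, 2018.

## A Proofs

### A.1 Preliminaries

**Smoothness.** Integrating $\nabla f$ along a segment and using Assumption 4 gives the standard bound
$$|f(\boldsymbol x+\boldsymbol w)-f(\boldsymbol x)-\langle\boldsymbol a,\boldsymbol w\rangle|\le\tfrac12L_1\|\boldsymbol w\|^2.\tag{3}$$

**Splits.** A $D$-split of $S$ has at most $\min\{D,|S|\}$ blocks. Its block size $B=\lceil|S|/D\rceil$ satisfies $B-1\le(|S|-1)/D$. Given the position of $j$, any $i\ne j$ is uniform over the other $|S|-1$ positions. Hence
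$$\mathbb P[h_i=h_j]\le\frac{B-1}{|S|-1}\le\frac1D.\tag{4}$$

**Schedule.** For $k\ge0$, rounds $3k+1$, $3k+2$ and $3k+3$ use the parameter $b_k:=2^{2^k}\ge2^{k+1}$. Since $b_0\cdots b_{k-1}=b_k/2$, we have $P_{3k+1}=b_k^3/8$. Thus
$$\sum_{r\ge1}\frac{D_r^2}{P_r}=\sum_{k\ge0}\frac8{b_k}\Big(1+\frac1{b_k}+\frac1{b_k^2}\Big)\le\sum_{k\ge0}\frac{14}{b_k}\le14.\tag{5}$$

### A.2 Proof of Lemma 3.1

If round $r$ is executed and $j$ is still a candidate when it starts, let $S_r$ be the candidate set at that moment. Otherwise let $S_r:=\varnothing$. In both cases $S_r$ is determined by the earlier rounds. With the signs and labels of round $r$, define
$$X_r:=\sum_{i\in S_r\setminus\{j\}}\sigma_ia_i,\qquad Y_r:=\sum_{i\in S_r\setminus\{j\}}\sigma_i(h_i-h_j)a_i,$$
where empty sums are zero.

**A discarded coordinate is bounded by the noise.** Suppose that round $r$ discards $j$. Then
$$|U|\le2|V-h_jU|,$$
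since otherwise $U\ne0$ and $V/U$ rounds to $h_j$. All labels are at most $n$, so $\|\boldsymbol u\|^2\le n$ and $\|\boldsymbol v\|^2\le n^3$. By (3),
$$|U-\sigma_ja_j-X_r|\le\tfrac12L_1n\epsilon,\qquad|V-h_jU-Y_r|\le\tfrac12L_1(n^3+n^2)\epsilon.$$
These three inequalities give $|a_j|\le|X_r|+2|Y_r|+\lambda_n\epsilon$. By Cauchy–Schwarz, $a_j^2\le6(X_r^2+Y_r^2+\lambda_n^2\epsilon^2)$. Hence every run satisfies
$$a_j^2\,1_{[j\text{ is discarded}]}\le6\sum_{r\ge1}(X_r^2+Y_r^2)+6\lambda_n^2\epsilon^2.\tag{6}$$

**The noise has summable second moments.** Let $i\in S\setminus\{j\}$. For $i\in S_{r+1}$ to hold, we need $i\in S_r$ and $h_i=h_j$ in round $r$. Each split is fresh, so (4) gives $\mathbb P[i\in S_{r+1}]\le\mathbb P[i\in S_r]/D_r$. Therefore $\mathbb P[i\in S_r]\le1/P_r$.

Given $S_r$ and the labels of round $r$, the signs are independent and centered, so cross terms vanish. Since $1+(h_i-h_j)^2\le1+(D_r-1)^2\le D_r^2$,
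$$\mathbb E[X_r^2+Y_r^2]=\mathbb E\sum_{i\in S_r\setminus\{j\}}\big(1+(h_i-h_j)^2\big)a_i^2\le\frac{D_r^2}{P_r}\|\boldsymbol a_{S\setminus\{j\}}\|^2.$$
Take expectations in (6) and apply (5). ∎

### A.3 Proof of Lemma 3.2

By (4), each $i\ne j$ lies in the group of $j$ with probability at most $1/K$. Apply Lemma 3.1 to that group and average over the initial split:
$$a_j^2\,\mathbb P[j\notin J]\le\frac{84}K\|\boldsymbol a\|^2+6\lambda_n^2\epsilon^2.$$
With $I$ from Assumption 1,
$$\mathbb E\|\boldsymbol a_J\|^2\ge\|\boldsymbol a_I\|^2-\sum_{j\in I}a_j^2\,\mathbb P[j\notin J]\ge\Big(\rho-\frac{84s}K\Big)\|\boldsymbol a\|^2-6s\lambda_n^2\epsilon^2.$$
By (2), $\rho-84s/K\ge\alpha$. ∎

### A.4 Proof of Theorem 3.3

**Queries.** We have $n\le d/s$. Indeed, $n=1$ if $d\le K$, and otherwise $n\le2d/K\le d/s$. Round $r$ reduces $|S|-1$ to at most $(|S|-1)/D_r$. Since $b_\ell\ge4n$, we have $P_{3\ell+1}=b_\ell^3/8\ge n$, so each group stops within $3\ell$ rounds.

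There are at most $K$ groups. Each costs two queries per round and adds at most two coordinates to $J$. Together with $f(\boldsymbol x)$, this makes at most $1+K(6\ell+2)$ queries.

**Accuracy.** By (3), $|g_j-a_j|\le L_1\epsilon/2$ for $j\in J$. Since $|J|\le2K$,
$$\|\boldsymbol g-\boldsymbol a_J\|\le L_1\sqrt{K/2}\,\epsilon.\tag{7}$$
The norm bound follows by the triangle inequality. Assumption 3 gives $\|\boldsymbol a\|\le L_0$, so
$$\langle\boldsymbol a,\boldsymbol g\rangle=\|\boldsymbol a_J\|^2+\langle\boldsymbol a,\boldsymbol g-\boldsymbol a_J\rangle\ge\|\boldsymbol a_J\|^2-L_0L_1\sqrt{K/2}\,\epsilon.$$
Take expectations and apply Lemma 3.2. Finally, $\lambda_n\le\frac nd\lambda_d\le\lambda_d/s$, so $s\lambda_n^2\le\lambda_d^2$. ∎

### A.5 Proof of Theorem 4.1

At step $t$, let $\boldsymbol a=\nabla f(\boldsymbol x_t)$ and let $J$ be the retained set. Write $A_t:=\|\boldsymbol a_J\|^2$ for the captured energy and $M_t:=\|\boldsymbol a\|^2-A_t\ge0$ for the missed energy. Put $A:=\sum_tA_t$ and $M:=\sum_tM_t$. We must bound $A+M$.

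The vector $\boldsymbol g_t$ is supported on $J$, and $L_1\eta\le1$. So (3) gives
$$f(\boldsymbol x_{t+1})-f(\boldsymbol x_t)\le-\eta\langle\boldsymbol a_J,\boldsymbol g_t\rangle+\frac\eta2\|\boldsymbol g_t\|^2=-\frac\eta2A_t+\frac\eta2\|\boldsymbol g_t-\boldsymbol a_J\|^2.$$
Sum over $t$, using Assumption 2 and (7). Every run satisfies
$$A\le\frac{2F}\eta+\frac{KL_1^2}2\sum_t\epsilon_t^2.\tag{8}$$
Next, apply Lemma 3.2 given $\boldsymbol x_t$, take expectations and sum over $t$:
$$\alpha\,\mathbb E[A+M]\le\mathbb EA+6s\lambda_n^2\sum_t\epsilon_t^2.\tag{9}$$
Inserting (8) into (9) proves the first claim.

For the second claim, subtract the finite quantity $\alpha\,\mathbb EA$ from (9) and then insert (8). This gives $\alpha\,\mathbb EM\le(1-\alpha)\frac{2F}\eta+\mathcal E$. By Markov's inequality, with probability at least $1-\beta$,
$$M\le\frac1{\alpha\beta}\Big((1-\alpha)\frac{2F}\eta+\mathcal E\Big).$$
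Add the bound $A\le\frac{2F}\eta+\frac{\mathcal E}{\alpha\beta}$, which follows from (8). ∎

### A.6 Proof of Corollary 4.2

The smallest of the first $T$ terms of a nonnegative series is at most its sum divided by $T$. Also, once $\alpha$ is fixed, the schedule $\epsilon_t=\epsilon_1/t$ makes $\mathcal E$ as small as we wish.

(i) Take $\eta=1/L_1$. If $\rho<1$, take $\alpha=\rho^2$. If $\rho=1$, take $\alpha\in(0,1)$ with $2L_1F/\alpha\le2L_1F+\Delta/2$. Choose $\epsilon_1$ so that $\mathcal E\le\alpha\Delta/2$, and apply the first bound of Theorem 4.1.

(ii) Take $\alpha=L_1\eta<\rho$, and choose $\epsilon_1$ so that $\mathcal E\le\alpha\beta\Delta/2$. Put $c:=\frac{1-\alpha}{\alpha\beta}$. By the second bound of Theorem 4.1, it remains to check that
$$\frac{2(1+c)}\eta\le\frac{1+2c}{\eta(1-\alpha/2)}.$$
This rearranges to $1-\alpha\le\alpha c=(1-\alpha)/\beta$, which holds because $\beta<1$. ∎
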